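# Byzantine-robust decentralized learning via percolation

Claude

*Autonomous unpublished manuscript*

## Abstract

Known guarantees for Byzantine-robust decentralized learning deteriorate with the spectral gap of the network. On a large grid they do not cover even one attacker. We determine what is achievable when omniscient, colluding attackers occupy a random $\delta$-fraction of a known graph. First, we give a formula for the minimax consensus error on every graph, tight up to an absolute constant. For families of bounded degree it yields a dichotomy. If the family survives random *crashes* at some positive rate, the error is $\Theta(\delta\zeta^2)$ at heterogeneity $\zeta^2$, as with a trusted server. Otherwise, for every fixed $\delta>0$, some worker has error $\Omega(\zeta^2)$. Finally, on sensor networks, including grids and tori, we reach an $O(\delta\zeta^2)$ neighborhood of a stationary point of non-convex objectives with polylogarithmic communication overhead.

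## 1 Introduction

> *"Vis unita fortior."*

Decentralized training is most needed where physical constraints dictate who can talk to whom. The standard example is a sensor network, with many devices, few neighbors per device and a tiny spectral gap $\gamma$. Some of the devices will be faulty or malicious.

He, Karimireddy and Jaggi (2022) set out to make training robust on such networks. Their ClippedGossip reaches an $O(\delta_{\max}\zeta^2/\gamma^2)$ neighborhood of a stationary point if $\delta_{\max}=O(\gamma^2)$. Here $\delta_{\max}$ is the largest mixing weight that a regular worker gives to attackers. They conclude that poor connectivity magnifies attacks. Gaucher et al. (2025) relax the condition to $\delta_{\max}=O(\gamma)$ and show that no weaker spectral condition suffices.

This leaves the motivating case open. On a large torus with uniform weights, one attacker violates both conditions. If the adversary chooses the positions, $2\sqrt n$ attackers cut the torus in half. Faults are often scattered, however, and several experimental studies place attackers at random (see Gabrielli and Tolomei, 2026). We therefore ask: *which networks can learn despite a constant fraction of randomly placed Byzantine workers, and how accurately?*

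The answer is governed by percolation. Our contributions are as follows.

- We determine the minimax consensus error for every graph, worker and attacker density $\delta\le1/2$, up to an absolute constant (Theorem 1).
- For bounded degree, random Byzantine faults are tolerable **if and only if** random crashes are, and the error is then of the same order as with a server (Theorem 2). For arbitrary degrees the equivalence holds up to a polylogarithmic loss, and a loss of this kind is unavoidable (Theorem 3).
- On sensor networks we emulate a trusted server with polylogarithmic overhead and no cryptography (Theorem 4). This recovers the federated rate for non-convex stochastic optimization against $\Theta(n)$ attackers, with no dependence on $\gamma$ (Theorem 5).

## 2 Related work

With a trusted server, the optimal error on heterogeneous data is $\Theta(\delta\zeta^2)$ (Karimireddy et al., 2022). On sparse graphs, He et al. (2022), Wu et al. (2023) and Gaucher et al. (2025) analyze local aggregation rules under spectral conditions. Their rules need no knowledge of the topology and allow any placement meeting those conditions. Our model differs in both respects, and Remark 1 explains why it must.

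In distributed computing, Dolev (1982) and Kumar et al. (2002) showed that reliable transmission is possible exactly when no two admissible fault sets jointly cut the network. Hesterberg et al. (2015) study agreement when faults are limited in every minimal cut. Theorem 1 is a quantitative, distributional form of this principle. Dwork et al. (1988) introduced protocols that give up on a few regular nodes, and Bafna and Minzer (2025) design special constant-degree networks on which such protocols are efficient.

Random Byzantine faults were studied by Blough and Pelc (1993). The closest work is that of Maurer and Tixeuil (2012). They give a hierarchical broadcast protocol for $10^k\times10^k$ grids at a constant fault rate, and leave other topologies open. They do not consider learning or necessary conditions. Our hierarchy descends from theirs and from that of Gács (1986).

From percolation theory we borrow the cutset-counting argument of Easo, Severo and Tassion (2025), which we reproduce for finite graphs. Our geometric hypothesis is modeled on that of Teixeira (2016).

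## 3 Setup

### 3.1 Threat model with random placement

The workers are the nodes of a connected undirected graph $G=(V,E)$ with $n\ge2$ nodes. They know $G$ and their own positions, and they exchange messages with neighbors in synchronous rounds. A missing or malformed message is read as a default value.

**(A1) Random placement.** Each node belongs to the Byzantine set $B$ independently with probability $\delta\in(0,1/2]$. The other nodes are *regular* and do not know $B$.

Only the placement is random. The attackers collude, see all data, messages and coin tosses, and may send different messages on different edges. As in the spectral results, guarantees are worst-case over data and attacks *given* $B$. The regular workers need not be connected.

For comparison, let each node crash independently with probability $q$. Write $\mathbb P_q(i\leftrightarrow j)$ for the probability that some path from $i$ to $j$, endpoints included, survives.

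**Definition 1.** A family of graphs *percolates* if there are $q,\theta\in(0,1)$ such that $\mathbb P_q(i\leftrightarrow j)\ge\theta$ for every graph in the family and all its nodes $i,j$.

Our efficient protocol uses a geometric hypothesis. Let $N(v,r)$ be the set of nodes within distance $r$ of $v$.

**Definition 2.** For an integer $a\ge2$, $G$ is an *$a$-sensor network* if the following hold for all $v$ and all integers $2\le r\le(3\ln n)^{125a^{10}}$.

- *Growth:* $|N(v,r)|\le r^a$.
- *Linkage:* any two disjoint $m$-element subsets of $N(v,r)$ are joined by at least $m^{1/a}/a$ edge-disjoint paths inside $N(v,r^a)$.

Grids and tori with equal sides, in any fixed dimension at least 2, qualify for a constant $a$. This follows from Menger's theorem and the isoperimetric inequality for boxes (Bollobás and Leader, 1991). The definition constrains only balls of polylogarithmic radius, so it also covers long strips of sufficient polylogarithmic width.

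**Remark 1.** Neither feature of the model can be dropped. We saw that $2\sqrt n$ chosen positions defeat a torus. Suppose instead that workers do not know whether $G$ is one torus or two tori joined somewhere by an edge. Both families percolate. Yet one attacker in a single torus can pose as the bridge to a second torus with different data. This forces error $\Omega(\zeta^2)$, by the dumbbell argument of He et al. (2022).

### 3.2 Optimization assumptions

The objective is $f=\frac1{n-|B|}\sum_{i\notin B}f_i$ on $\mathbb R^d$, and $r_0=f(x^0)-\inf f$ is finite.

**(A2) Noise and heterogeneity.** Regular workers draw independent unbiased gradients of variance at most $\sigma^2$. For all $x$,
$$\frac1{n-|B|}\sum_{i\notin B}\|\nabla f_i(x)-\nabla f(x)\|^2\le\zeta^2 .$$

**(A3) Smoothness.** Each $\nabla f_i$ is $L$-Lipschitz.

## 4 Robust Consensus under Random Placement

Regular workers hold inputs $x_j\in\mathbb R^d$ with mean $\bar x$. Their variance $\frac1{n-|B|}\sum_{j\notin B}\|x_j-\bar x\|^2$ is at most a known $\zeta^2>0$. Worker $i$ outputs $\hat x_i$, and its minimax risk is
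$$R_i(G,\delta)=\inf_{\text{protocols}}\ \mathbb E_B\Big[\sup_{\text{inputs, attack}}\mathbb E\min\Big\{\frac{\|\hat x_i-\bar x\|^2}{\zeta^2},1\Big\}\ \Big|\ i\notin B\Big].$$
We cap the loss because a worker surrounded by attackers can be off by about $\sqrt n\,\zeta$ under any protocol. Consensus is the case $f_j(x)=\frac12\|x-x_j\|^2$ of optimization, so its lower bounds apply there too.

### 4.1 The minimax error on every graph

For $X\subseteq V\setminus\{i\}$, let $\ell_i(X)$ be the fraction of all $n$ nodes lying outside the component of $i$ in $G-X$. Define
$$\beta_i(G,\delta)=\max\ \mathbb E\,\ell_i(B\cup B').$$
The maximum is over all joint distributions of $(B,B')$ in which each set follows (A1) conditioned on not containing $i$.

**Theorem 1.** *For every $G$, $i$, $d\ge1$ and $\delta\in(0,1/2]$,*
$$\frac{\delta}{16}\le\frac{\beta_i}{16}\le R_i\le5\beta_i .$$

*Proof of the upper bound.* Apply linear programming duality to the definition of $\beta_i$, and average the two dual potentials. This gives a function $\phi$ on subsets of $V\setminus\{i\}$ with
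$$\phi(X)+\phi(X')\ge\ell_i(X\cup X')\ \text{ for all }X,X',\qquad 2\,\mathbb E[\phi(B)\mid i\notin B]=\beta_i .$$

Every worker sends its input along every simple path to $i$, using a separate message slot for each path. An *explanation* is a set $B'\not\ni i$ together with inputs $(x'_j)_{j\notin B'}$ of variance at most $\zeta^2$. We require that every path from $j$ to $i$ avoiding $B'$ delivered $x'_j$, including the trivial path at $i$. The truth is an explanation. Worker $i$ picks an explanation minimizing $\phi(B')$ and outputs its mean $\bar x'$.

Let $U$ be the component of $i$ in $G-(B\cup B')$, and let $\ell=\ell_i(B\cup B')$. Then $\ell\le\phi(B)+\phi(B')\le2\phi(B)$, and $x'=x$ on $U$. By inequality (1) in the appendix, both $\bar x$ and $\bar x'$ are within $\zeta\sqrt{\ell/(1-\ell)}$ of the mean over $U$. The loss is therefore at most
$$\min\{4\ell/(1-\ell),\,1\}\le5\ell\le10\phi(B).$$
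Taking expectations gives $R_i\le5\beta_i$.

*Proof of the lower bounds.* Fix a protocol, and let $r(B)$ be its worst expected loss under placement $B$. Take any $B,B'$ not containing $i$, and define $U$ as above. Put $W=V\setminus U$ and $\ell'=|W\setminus(B\cap B')|/n$. We claim that
$$r(B)+r(B')\ge\ell'/4 .$$
Assume $\ell'>0$ and, by symmetry, $|W\setminus B|\ge|W\setminus B'|$. Then $p=|W\setminus B|/(n-|B|)$ satisfies $\ell'/2\le p\le1$. Run two executions with the same coins.

**World 1.** The attackers are $B$. Inputs are $0$ on $U$, and a fixed vector of norm $\zeta/\sqrt p$ on $W\setminus B$. Their variance is $(1-p)\zeta^2$, and their mean has norm $\sqrt p\,\zeta$.

**World 2.** The attackers are $B'$, and all inputs are $0$.

A node that is Byzantine in just one world sends what it sends, as a regular node, in the other. Nodes of $B\cap B'$ stay silent. This defines both executions round by round. Every outside neighbor of $U$ lies in $B\cup B'$ and behaves identically in both worlds. Hence $i$ gives the same output in both, and its two losses add up to at least $p/2$. This proves the claim.

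Let $\beta'$ be the maximum of $\mathbb E\ell'$ over the admissible joint distributions. The claim gives $R_i\ge\beta'/8$. Since $\mathbb E|B\cap B'|\le\delta n$, we have $\beta'\ge\beta_i-\delta$. Since $\delta\le1/2$, the two sets can be drawn disjoint, so $\beta_i\ge\beta'\ge2\delta(n-1)/n\ge\delta$. Averaging the two bounds on $\beta'$ gives $\beta'\ge\beta_i/2$. ∎

### 4.2 A dichotomy due to percolation

Choosing $B'=B$ in the definition of $\beta_i$ gives the damage done by crashes. Byzantine workers get a second set, correlated with the first in the worst possible way. For bounded degree, this does not change which networks are usable.

**Theorem 2.** *Let $\mathcal F$ be any family of connected graphs of maximum degree at most $\Delta$.*

1. *If $\mathcal F$ percolates, there is $A=A(q,\theta,\Delta)$ such that $\delta/16\le R_i(G,\delta)\le A\delta$ for all $G\in\mathcal F$, all $i$ and all $\delta\in(0,1/2]$.*
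2. *Otherwise, $\sup_{G\in\mathcal F,\,i}R_i(G,\delta)\ge1/32$ for every $\delta\in(0,1/2]$.*

In particular, no such family has an intermediate worst-case risk like $\sqrt\delta$. Neither the spectral gap nor the conductance decides between the two cases. The ring of length $m$ and the $m\times m$ torus both have gap $\Theta(m^{-2})$ and conductance $\Theta(m^{-1})$, but tori percolate and rings do not. Strips of width $o(\log n)$ also fail, because whole cross-sections crash.

The proof of part 1 needs only an exponential bound on the number of minimal cuts of each size. Such a bound is known when every set $S$ of at most $n/2$ nodes has at least $c|S|^\alpha$ boundary edges, for fixed $c,\alpha>0$ (arXiv:2612.46137, Appendix C; see also Hartarsky et al., 2026). This gives a convenient sufficient condition.

Without a degree bound, the two kinds of fault differ, though only polylogarithmically.

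**Theorem 3.** *There is an absolute constant $c$ such that every graph with $\min_j\mathbb P_q(i\leftrightarrow j)\ge1/2$ satisfies*
$$R_i(G,\delta)\le c\,\delta\,q^{-2}\log^2n .$$
*Conversely, there are arbitrarily large graphs with $\mathbb P_{1/20}(u\leftrightarrow v)\ge1/2$ for all $u,v$, in which some worker has risk at least $1/48$ at $\delta=\Theta(1/\sqrt{\log n})$.*

## 5 Robust Optimization under Random Placement

Training aggregates many times, so we need a fixed set of workers that stay in exact agreement.

**Definition 3.** A protocol *emulates a server* for a map $\mathrm{Agg}:(\mathbb R^d)^n\to\mathbb R^d$ if there is a *core* $C\subseteq V\setminus B$, determined by $B$ alone, with the following property. For all inputs $z_j$ and all attacks, the workers in $C$ output one common value $\mathrm{Agg}(\tilde z_1,\dots,\tilde z_n)$, where $\tilde z_j=z_j$ for $j\in C$.

**Theorem 4.** *In each case below, a deterministic protocol emulates a server with $\mathbb P(i\notin C)\le A\delta$ for all $i$ and $\delta$.*

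1. *$G$ belongs to a percolating family of degree at most $\Delta$, and $\mathrm{Agg}$ is arbitrary. Here $A=A(q,\theta,\Delta)$.*
2. *$G$ is an $a$-sensor network, and without attackers all nodes can compute $\mathrm{Agg}$ deterministically in $\tau\ge1$ rounds with messages of $O(d)$ numbers. Here $A=A(a)$. The emulation takes $\tau\,\mathrm{polylog}(n)$ rounds with messages of $O(d)$ numbers. For fixed $\delta$, moreover, $|C|\ge(1-A\delta)n$ with probability $1-O(n^{-2})$.*

In part 2, committees pass each value on by majority vote. Their messages are carried by smaller committees, and so on down to single workers. The largest committees have polylogarithmic size, and with high probability none of them fails.

We aggregate with centered trimming (Dahan and Levy, 2024). The map $\mathrm{Agg}_\nu$ computes the coordinate-wise median, discards the $\lfloor\nu n\rfloor$ vectors farthest from it, and averages the rest. Ties are broken by index.

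> **Algorithm 1: SGD with an emulated server**
>
> **Input:** common start $x^0$, batch size $b$, trimming level $\nu$.
>
> For $t=0,\dots,T-1$, every regular worker $i$:
> 1. averages $b$ stochastic gradients at $x_i^t$ to obtain $g_i^t$;
> 2. runs the emulation of $\mathrm{Agg}_\nu$ with input $g_i^t$ and receives $v_i^t$;
> 3. sets $x_i^{t+1}=x_i^t-v_i^t/L$.

**Theorem 5.** *Assume (A1)–(A3), let $G$ and $A$ be as in either part of Theorem 4, and let $0<\nu\le1/4$. With probability at least $1-A\delta/\nu$ over the placement, $|C|\ge(1-\nu)n$. For every such placement and every attack, the core workers share iterates $x^t$ satisfying*
$$\frac1T\sum_{t<T}\mathbb E\|\nabla f(x^t)\|^2\le80\nu\zeta^2+\frac{2Lr_0}{T}+\frac{58\sigma^2}{b}\Big(\nu+\frac1n\Big).$$
*On an $a$-sensor network, an iteration takes $\mathrm{diam}(G)\,\mathrm{polylog}(n)$ rounds with messages of $O(d)$ numbers. There, for fixed $\delta\le1/(4A)$ and $\nu=A\delta$, the probability is $1-O(n^{-2})$.*

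*Table 1: Guarantees on heterogeneous data. The last column refers to a large torus with uniform weights. For Gaucher et al. we list the consensus bias.*

| Reference | Setting | Condition | Error | Attackers covered |
|---|---|---|---|---|
| Karimireddy et al. (2022) | trusted server | $\delta$ a small constant | $\Theta(\delta\zeta^2)$ | not applicable |
| He et al. (2022) | unknown graph | $\delta_{\max}=O(\gamma^2)$ | $O(\delta_{\max}\zeta^2/\gamma^2)$ | none |
| Gaucher et al. (2025) | unknown graph | $\delta_{\max}=O(\gamma)$ | $O(\delta_{\max}\zeta^2/\gamma^2)$ | none |
| This work | known graph, random placement | percolation, $\delta$ a small constant | $\Theta(\delta\zeta^2)$ | $\Theta(n)$ |

**Comparison with federated learning.** Take $\nu=\Theta(\delta)$ and $\varepsilon\le Lr_0$. To reach error $O(\delta\zeta^2)+\varepsilon$, each worker needs
$$O\Big(\frac{Lr_0\sigma^2}{\varepsilon^2}\Big(\delta+\frac1n\Big)+\frac{Lr_0}{\varepsilon}\Big)$$
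gradients. This is the rate that Karimireddy et al. (2022) obtain with a server.

**Comparison with attack-free training.** Minibatch SGD over a spanning tree takes $O(\mathrm{diam}(G)Lr_0/\varepsilon)$ rounds. On sensor networks, linearly many attackers increase this only by a polylogarithmic factor.

## 6 Discussion

Against scattered attackers, the relevant test of a bounded-degree topology is whether it survives random crashes. A network that passes has the same order of error as a server, however slowly it mixes.

Two limitations remain. First, our protocols for general graphs use all simple paths and have exponential cost. We prove efficiency only for sensor networks, and leave open whether every percolating family of bounded degree admits a polynomial protocol. Second, our constants and polylogarithmic exponents are far too large for deployment.

# Appendix

## A Analysis

### A.1 Inequalities and cited results

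Let $(x_j)_{j\in J}$ have mean $\bar x$ and variance at most $\zeta^2$. Let $\bar x_U$ be the mean over a nonempty $U\subseteq J$. Then
$$\|\bar x_U-\bar x\|^2\le\frac{|J\setminus U|}{|U|}\,\zeta^2. \tag{1}$$
Indeed, for $U\ne J$, the variance between the groups $U$ and $J\setminus U$ equals $\frac{|U|}{|J\setminus U|}\|\bar x_U-\bar x\|^2$.

Let $Y$ be a sum of indicators with $\mathbb EY\le\mu$. Suppose they split into $\chi$ classes, each consisting of independent variables. Then, as in Janson (2004),
$$\mathbb P(Y\ge y)\le(e\mu/y)^{y/\chi}\qquad\text{for }y\ge\mu>0. \tag{2}$$
Indeed, Hölder's inequality gives $\mathbb Ee^{\lambda Y/\chi}\le\exp(\mu e^\lambda/\chi)$ for $\lambda\ge0$. Take $e^\lambda=y/\mu$ and apply Markov's inequality.

We use Harris's inequality, that increasing events of a product measure are positively correlated, and four further results.

**Agreement** (Berman and Garay, 1989). Suppose $N$ parties have pairwise channels and fewer than $N/4$ are faulty. A deterministic protocol with $O(N)$ rounds and one value per message makes all nonfaulty parties output the same value. If they share an input, they output it.

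**Flows and cuts** (Linial et al., 1995; Aumann and Rabani, 1998). Take $N\ge2$ demand pairs in an undirected graph. Suppose every cut has at least $\lambda$ times as many edges as the demand it separates. Then all demands can be routed fractionally with load $O(\lambda^{-1}\log N)$ on each edge.

**Selection** (Kuhn et al., 2007). Without faults, any order statistic of $n$ numbers, one per node, can be found deterministically in $O(\mathrm{diam}(G)\log^2n)$ rounds with $O(1)$ numbers per message.

**Thresholds** (Park and Pham, 2024). Let $\mathcal U$ be a nontrivial increasing family of subsets of an $n$-element set, $n\ge2$. Suppose a random set of density $q$ lies in $\mathcal U$ with probability at most $1/2$. Put $q'=q/(c_0\log n)$, where $c_0$ is an absolute constant. Then there is a family $\mathcal S$ with $\sum_{S\in\mathcal S}(q')^{|S|}\le1/2$ such that every member of $\mathcal U$ contains a member of $\mathcal S$.

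### A.2 Lemmas on cuts

An *$i$–$j$ bond* is the edge boundary $\partial S$ of a set with $i\in S$ and $j\notin S$, where both $S$ and $V\setminus S$ are connected. Every edge set separating $i$ from $j$ contains such a bond.

**Lemma 1** (after Easo et al., 2025). *Suppose $\mathbb P_q(u\leftrightarrow v)\ge\theta$ for all $u,v$. Put $p=1-q$ and $\kappa=q^{-1}(2/(p\theta))^{3/\theta}$. For any $i\ne j$, at most $\kappa^k$ of the $i$–$j$ bonds have $k$ edges.*

*Proof.* Keep each *edge* independently with probability $p$. Any two nodes are still connected with probability at least $\theta$. To see this, explore a component under node crashes, and give each new node the state of the edge through which it is first examined.

Fix a bond $\partial S$ with $k$ edges, and let $Y$ be the set of their endpoints in $S$. For now, $\leftrightarrow$ refers to kept edges inside $S$. Every $u\in S$ has $\mathbb P(u\leftrightarrow Y)\ge\theta$, because a path from $u$ to $j$ must leave $S$ through $Y$.

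Start with $X=\{i\}$. While some node $u\in S$ has $\mathbb P(u\leftrightarrow X)<\theta/2$, choose one that has a neighbor $w\in S$ with $\mathbb P(w\leftrightarrow X)\ge\theta/2$. This is possible because $S$ is connected. By Harris's inequality, $\mathbb P(u\leftrightarrow X)\ge p\theta/2$. Add $u$ to $X$.

With probability at least $\theta/2$, a given added node is connected to $Y$ and to no earlier node of $X$. The nodes for which this happens lie in distinct components meeting $Y$, so there are at most $k$ of them. Taking expectations shows that at most $2k/\theta$ nodes are added.

At the end, each node of $Y$ is connected to $X$ with probability at least $\theta/2$. By Harris's inequality, all of $X\cup Y$ is connected to $i$ with probability at least $(p\theta/2)^{3k/\theta}$. Independently, all edges of $\partial S$ are deleted with probability $q^k$.

When both events occur, the component $K$ of $i$ satisfies $Y\subseteq K\subseteq S$. Then $V\setminus S$ is the component of $j$ in $G-K$, so $K$ determines the bond. Distinct bonds thus give disjoint events, each of probability at least $\kappa^{-k}$. ∎

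A node set *exposes* a bond if at least half of the bond's edges have an endpoint in the set.

**Lemma 2.** *Let $i\ne j$.*

1. *If neither $X$ nor $X'$ exposes an $i$–$j$ bond, then some $i$–$j$ path avoids $X\cup X'$, endpoints included.*
2. *Suppose degrees are at most $\Delta$ and the conclusion of Lemma 1 holds. Then $B$ exposes an $i$–$j$ bond with probability at most $A_0\delta$, where $A_0=4\Delta(4\kappa)^{2\Delta}$.*

*Proof.* If part 1 fails, the edges touching $X\cup X'$ contain an $i$–$j$ bond. One of the two sets touches at least half of its edges, a contradiction.

To expose a bond with $k$ edges, $B$ must contain $\lceil k/(2\Delta)\rceil$ of its at most $2k$ endpoints. The probability in part 2 is therefore at most
$$\sum_{k\ge1}\kappa^k4^k\delta^{\lceil k/(2\Delta)\rceil}\le2\Delta\sum_{s\ge1}\big((4\kappa)^{2\Delta}\delta\big)^s .$$
This is at most $A_0\delta$ if $(4\kappa)^{2\Delta}\delta\le1/2$. Otherwise $A_0\delta>1$. ∎

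### A.3 Lemmas on sensor networks

Let $G$ be an $a$-sensor network, and let $M_0$ be a sufficiently large integer depending only on $a$. Put $M_{k+1}=M_k^{5a^3}$. Let $K$ be the least index with $M_{K-1}\ge3\ln n$.

For $n\ge n_0(a)$ we have $K\ge2$ and
$$M_{K+1}\le(3\ln n)^{125a^9}\le n .$$
Assume this throughout the subsection. Definition 2 then applies to all radii up to $M_{K+1}^a$, and degrees are at most $2^a$.

For $1\le k\le K+1$, the *committee* $Q_k(v)$ consists of the first $M_k$ nodes in a fixed breadth-first search from $v$. The *zone* is $Z_k(v)=N(v,M_k^a)$, which has at most $M_k^{a^2}$ nodes.

**Lemma 3 (routes).** *Let $v,v'$ be adjacent and let $M=M_k$. For each pair $(u,u')\in Q_k(v)\times Q_k(v')$ one can choose a simple $u$–$u'$ path in $Z_k(v)$, so that every node lies on at most $M^{2-1/(2a)}$ of these paths.*

*Proof.* Give each pair demand $M^{-2}$ in the graph induced by $Z_k(v)$. The set $W=Q_k(v)\cup Q_k(v')$ lies in $N(v,M)$. Suppose a cut splits $W$, with smaller part of size $1\le m\le M$. It separates demand at most $2m/M$, and by linkage it has at least $m^{1/a}/a$ edges. The ratio of edges to demand is at least $M^{1/a}/(2a)$.

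The flow-cut theorem gives a routing with edge loads $O(aM^{-1/a}\log M)$. Degrees are bounded and $M\ge M_0$, so the load on each node, trivial paths included, is at most $\frac12M^{-1/(2a)}$.

For each pair, independently draw one path from its flow. The expected number of paths through a node is at most $\mu=\frac12M^{2-1/(2a)}$. By Chernoff's bound, the number exceeds $2\mu$ with probability at most $e^{-\mu/3}$. Since $M^{a^2}e^{-\mu/3}<1$, a valid choice exists. ∎

We now define a protocol $\mathrm{Relay}_k(P)$ that carries a value along a path $P=(v_0,\dots,v_\ell)$. On a trivial path the node keeps its value. $\mathrm{Relay}_0$ forwards the value edge by edge. With $Q=Q_{k+1}$, the protocol $\mathrm{Relay}_{k+1}$ has three stages, in which every message is carried by $\mathrm{Relay}_k$.

1. Node $v_0$ sends the value to each member of $Q(v_0)$ along a shortest path.
2. For $s=0,\dots,\ell-1$, every member of $Q(v_s)$ sends its value to every member of $Q(v_{s+1})$ along the routes of Lemma 3. Each receiver takes the majority.
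3. The members of $Q(v_\ell)$ send their values to $v_\ell$ along shortest paths, and $v_\ell$ takes the majority.

Majorities compare whole messages and return a default if there is no majority. A node keeps separate variables for its separate roles.

For the analysis, define *failed* sets $F_k$ and *detached* sets $D_k$, starting from $F_0=D_0=B$. With $M=M_{k+1}$, put

- $v\in F_{k+1}$ if $|F_k\cap Z_{k+1}(v)|\ge M^{1/(2a)}/100$ or $|D_k\cap Q_{k+1}(v)|\ge M/10$;
- $v\in D_{k+1}$ if $v\in D_k$ or $F_k\cap Z_{k+1}(v)\ne\emptyset$.

These sets depend only on $B$, and $B\subseteq D_k$.

**Lemma 4 (delivery).** *If $P$ avoids $F_k$ and its endpoints lie outside $D_k$, then $\mathrm{Relay}_k(P)$ delivers the correct value under every attack.*

*Proof.* The case $k=0$ is clear. Assume the claim for $k$, and let $P$ satisfy the hypothesis for $k+1$. Write $M=M_{k+1}$. Call a committee member *informed* if it lies outside $D_k$ and holds the correct value. Since $P$ avoids $F_{k+1}$, each $Q(v_s)$ has fewer than $M/10$ members in $D_k$.

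Since $v_0\notin D_{k+1}$, its zone avoids $F_k$. Stage 1 therefore informs at least $0.9M$ members.

Suppose $Q(v_s)$ has at least $0.8M$ informed members. By Lemma 3 and $v_s\notin F_{k+1}$, fewer than $M^2/100$ routes to $Q(v_{s+1})$ meet $F_k$. So at most $M/10$ receivers have $M/10$ or more such routes. Every other receiver outside $D_k$ gets the correct value at least $0.7M$ times. Hence $Q(v_{s+1})$ has at least $0.8M$ informed members.

Finally, $v_\ell\notin D_k$ and its zone avoids $F_k$, so it receives a correct majority. ∎

**Lemma 5 (failures are rare).** *Let $\delta_0=M_1^{-(a^2+1)}$ and suppose $\omega=\delta/\delta_0\le1$. For every $v$ and $1\le k\le K+1$,*
$$\mathbb P(v\in F_k)\le\omega e^{-M_{k-1}},\qquad\mathbb P(v\in D_k)\le\omega/100 .$$

*Proof.* We show by induction that, for all $v$,
$$\mathbb P(v\in F_k)\le\omega M_{k+1}^{-(a^2+1)}. \tag{3}$$
For $k=0$ this is an equality. If (3) holds at all levels below $k$, a union bound over zones gives
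$$\mathbb P(v\in D_k)\le\delta+\omega\sum_{s\ge1}M_s^{-1}\le\omega/100 .$$

Assume (3) up to level $k\le K$. Membership of $v$ in $F_k$ or $D_k$ depends only on the placement within distance $\sum_{s=1}^kM_s^a\le2M_k^a$ of $v$. By the growth bound, $\chi_k=M_k^{2a^2}$ colors suffice to color $V$ greedily so that nodes of one color are more than $4M_k^a$ apart. Within a color, these events are independent across nodes.

Apply (2) to each of the two conditions defining $F_{k+1}$, with $M=M_{k+1}$.

- For the first, take $\mu=\omega/M$ and $y=M^{1/(2a)}/100$.
- For the second, take $\mu=\omega M/100$ and $y=M/10$.

In both cases $e\mu/y\le\omega/3$. In both cases also
$$y/\chi_k\ge M_k^{5a^2/2-2a^2}/100\ge M_k^2/100\ge M_k .$$
Thus $\mathbb P(v\in F_{k+1})\le2(\omega/3)^{M_k}\le\omega e^{-M_k}$. Since $M_{k+2}$ is a fixed power of $M_k$ and $M_0$ is large, this implies (3) at level $k+1$. ∎

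### A.4 A lemma on aggregation

**Lemma 6.** *Let $\nu\le1/4$ and $|C|\ge(1-\nu)n$. If $(z_j)_{j\in C}$ has mean $\bar z$ and variance $s^2$, then $\|\mathrm{Agg}_\nu(z_1,\dots,z_n)-\bar z\|^2\le29\nu s^2$.*

*Proof.* Let $h=\lfloor\nu n\rfloor$, so that $|C|\ge n-h$. Let $m$ be the coordinate-wise median. In each coordinate, at least $n/2-h\ge n/4$ members of $C$ are at least as far from $\bar z$ as $m$ is. Summing squares over coordinates gives $\|m-\bar z\|\le2s$.

Let $S$ be the set of $n-h$ retained indices. Then $|S\setminus C|\le|C\setminus S|\le h$. Match each $u\in S\setminus C$ to a distinct $j\in C\setminus S$. Since $\|z_u-m\|\le\|z_j-m\|$, we have $\|z_u-\bar z\|\le\|z_j-\bar z\|+4s$. The deviations from $\bar z$ sum to zero over $C$, so
$$\Big\|\sum_{u\in S}(z_u-\bar z)\Big\|\le2\sum_{j\in C\setminus S}\|z_j-\bar z\|+4hs\le2s\sqrt{hn}+4hs\le4s\sqrt{hn}.$$
Divide by $n-h\ge3n/4$ and square. ∎

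### A.5 Proofs of the main theorems

**Proof of Theorem 2.** Suppose $\mathcal F$ percolates, and take any joint distribution in the definition of $\beta_i$. By Lemma 2, a node $j\ne i$ lies outside the component of $i$ only if $B$ or $B'$ exposes an $i$–$j$ bond. Conditioning on $i$ being regular can only make this less likely. Hence $\beta_i\le2A_0\delta$, and Theorem 1 gives part 1 with $A=10A_0$.

For part 2, suppose the supremum is below $1/32$ for some $\delta$. By Theorem 1 there is $\eta>0$ with $\beta_i\le1/2-\eta$ throughout $\mathcal F$. Let $p_i(u)=\mathbb P_\delta(i\leftrightarrow u)/(1-\delta)$, which lies in $[0,1]$. Taking $B'=B$ shows that $p_i(u)$ averages at least $1/2+\eta$ over $u$.

For any $i,j$, some $u$ therefore has $p_i(u)+p_j(u)\ge1+2\eta$, and hence $p_i(u)p_j(u)\ge2\eta$. Harris's inequality gives $\mathbb P_\delta(i\leftrightarrow j)\ge2\eta(1-\delta)^2$. So $\mathcal F$ percolates. ∎

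**Proof of Theorem 3.** Fix $j\ne i$. Apply the threshold theorem to the family of node sets meeting every $i$–$j$ path, obtaining $q'$ and $\mathcal S$. Put $w=4\delta/(q')^2$. We show that $\beta_i\le w$, and may assume $w\le1$.

If $B\cup B'$ meets every $i$–$j$ path, one of the two sets contains at least half of some $S\in\mathcal S$. Each such $S$ has size $k\ge1$. For a given $S$ and a given one of the two sets, the probability is at most
$$2^k\delta^{\lceil k/2\rceil}\le(4\delta)^{\lceil k/2\rceil}\le w\,(q')^k .$$
Summing over $\mathcal S$ and the two sets gives at most $w$. Thus $\beta_i\le w$, and Theorem 1 gives the first claim.

For the converse, let $k\ge6$ be a multiple of 3. Attach $2^{k^2}$ disjoint paths, each with $k^2$ nodes, by one end to a root $i$. Split each path into $k$ consecutive blocks of $k$ nodes, numbered from the root. Add $k$ hubs, and join hub $s$ to every node in block $s$ of every path. Then $\log n=\Theta(k^2)$.

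At crash rate $1/20$, some entire path survives with probability at least $1-\exp(-1.9^{k^2})>0.9$. Any two nodes reach that path provided they and at most two hubs survive. So they are connected with probability at least $0.9-4/20>1/2$.

Now take $\delta=3/k$. A placement misses a given block with probability at most $e^{-3}<1/2$. We can therefore couple $B$ and $B'$, independently across blocks and hubs, so that they never both miss a block. With probability at least $1-1/e$, the set $B$ contains one of the first $k/3$ hubs. Then $B\cup B'$ separates $i$ from the last two thirds of every path, which hold more than $0.6n$ nodes. Hence $\beta_i\ge1/3$ and $R_i\ge1/48$. ∎

**Proof of Theorem 4, part 1.** Write $i\sim j$ if no bond exposed by $B$ separates $i$ from $j$. This is an equivalence relation. By Lemma 2, a class with at least two nodes contains no attacker. Let $C$ be the class with more than $3n/4$ nodes, or the empty set if there is none. Lemma 2 and Markov's inequality give $\mathbb P(i\notin C)\le4A_0\delta$.

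To send a value to $j$, worker $i$ sends it along all simple paths. Worker $j$ looks for a set $X$ that exposes no $i$–$j$ bond and such that all paths avoiding $X$ delivered the same value. It accepts that value, or a default if no such set exists.

If $i,j\in C$, then $X=B$ qualifies. For any qualifying $X$, Lemma 2 gives a path avoiding $X\cup B$, so the accepted value is correct. Core workers thus have reliable pairwise channels.

Each worker now sends its input to everyone, and all workers run agreement on each received input. Counting workers outside $C$ as faulty, the core obtains a common table $\tilde z$ that is correct on $C$. Each core worker applies $\mathrm{Agg}$ to it. ∎

**Proof of Theorem 4, part 2.** Put $A=\max\{n_0,1/\delta_0\}$. If $A\delta\ge1$, the empty core suffices. If $n<n_0$, run the attack-free protocol, with $C=V$ when $B=\emptyset$ and $C=\emptyset$ otherwise. So assume $n\ge n_0$ and $\omega=\delta/\delta_0\le1$.

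*The core.* Let $\mathcal E$ be the event $F_K=F_{K+1}=\emptyset$. By Lemma 5 and the choice of $K$, it fails with probability at most $2\omega n^{-2}$. Set $C=V\setminus D_K$ on $\mathcal E$, and $C=\emptyset$ otherwise. Then
$$\mathbb P(i\notin C)\le\omega/100+2\omega n^{-2}\le A\delta .$$
By (2), $\mathbb P(|D_K|\ge\omega n)\le e^{-\omega n/\chi_K}$. Since $\chi_K=\mathrm{polylog}(n)$, the high-probability bound on $|C|$ follows.

*The emulation.* Send all messages by $\mathrm{Relay}_K$ along shortest paths. On $\mathcal E$, Lemma 4 makes these channels reliable between core workers. Also on $\mathcal E$, more than $9/10$ of every committee $Q(v)=Q_{K+1}(v)$ lies in the core.

The committee $Q(v)$ plays the part of $v$ in the attack-free protocol.

1. Worker $v$ sends its input to $Q(v)$, which runs agreement on it. The core members obtain a common $\tilde z_v$, equal to $z_v$ if $v\in C$.
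2. To simulate a message from $v$ to a neighbor $v'$, each member of $Q(v)$ computes it and sends it to each member of $Q(v')$. Each receiver takes the majority.
3. At the end, the members of $Q(v)$ send their outputs to $v$, which takes the majority.

By induction on rounds, all core members of $Q(v)$ hold the state of $v$ in the attack-free execution on $\tilde z$. This holds even if $v$ is Byzantine. Every core worker therefore outputs $\mathrm{Agg}(\tilde z)$.

*The cost.* On a path with $\ell$ edges, $\mathrm{Relay}_k$ uses at most $w_k\ell$ physical messages, where $w_0=1$ and
$$w_{k+1}=\big(2M_{k+1}^2+M_{k+1}^{a^2+2}\big)w_k\le M_{k+1}^{a^2+3}w_k .$$
Since $M_1\cdots M_K\le M_K^2$, we get $w_K=\mathrm{polylog}(n)$. These messages stay within distance $2M_K^a$ of the path.

Consequently, each of the three operations for a node $v$ uses $\mathrm{polylog}(n)$ physical messages, in a fixed pattern, all inside $N(v,5M_{K+1})$. By the growth bound, each edge serves only $\mathrm{polylog}(n)$ nodes $v$. A fixed time-sharing schedule completes the operation for all nodes in $\mathrm{polylog}(n)$ rounds. ∎

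**Proof of Theorem 5.** Markov's inequality gives $\mathbb P(n-|C|>\nu n)\le A\delta/\nu$. The sharper probability for sensor networks is in Theorem 4.

Without attackers, $\mathrm{Agg}_\nu$ needs $d$ parallel selections for the median and one selection among the distances. It also needs a constant number of broadcasts and sums over a breadth-first tree. So $\tau=O(\mathrm{diam}(G)\log^2n)$, which gives the round count.

Fix a placement with $|C|\ge(1-\nu)n$. Core workers start at the same point and receive the same vectors $v^t$, so they share $x^t$. Let $\bar g$ and $s^2$ be the mean and variance of $(g_i^t)_{i\in C}$. Conditionally on the past, (A2) and (1) give
$$\mathbb Es^2\le\frac{\sigma^2}{b}+\frac43\zeta^2,\qquad\mathbb E\|\bar g-\nabla f(x^t)\|^2\le\frac{4\sigma^2}{3bn}+\frac43\nu\zeta^2 .$$
Lemma 6 holds for every choice of the entries outside $C$. Therefore
$$\mathbb E\|v^t-\nabla f(x^t)\|^2\le58\nu\,\mathbb Es^2+2\,\mathbb E\|\bar g-\nabla f(x^t)\|^2\le80\nu\zeta^2+\frac{58\sigma^2}{b}\Big(\nu+\frac1n\Big).$$
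By (A3), the step $x^{t+1}=x^t-v^t/L$ satisfies
$$f(x^{t+1})\le f(x^t)-\frac1{2L}\|\nabla f(x^t)\|^2+\frac1{2L}\|v^t-\nabla f(x^t)\|^2 .$$
Take expectations, sum over $t<T$, and multiply by $2L/T$. ∎
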